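# A Tight Randomized Bound for the Canadian Traveler Problem: Possible Blockages at Known Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to travel from a node O to a node D of a known connected undirected graph. The costs of k specified edges are hidden until she reaches one of their end-nodes. Deterministic strategies for this problem cannot have a competitive ratio below 2k − 1. We determine how much randomization helps when each uncertain edge is either open at a known cost or blocked. Let κ be the number of components left when the uncertain edges are removed, and let r = k + 2 − κ. We give a polynomial-time randomized strategy that is r-competitive on every graph against an oblivious adversary. For every value of r, no smaller ratio is possible. Hence the optimal ratio for k such edges lies between k and k + 1, and it is exactly k over the instances in which these edges separate O from D. For the classical problem, with any number of blockages at unknown locations, we obtain the tight bound |E| − |V| + 2. When the uncertain edges may also suffer arbitrary finite delays, the expected cost is at most (k + 1)·OPT plus a term min{2y, OPT} for each delay y. The strategy explores the cheap part of a minimum cycle basis by a random walk whose distribution is invariant under reversal.

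**Keywords:** Canadian Traveler Problem, uncertain edges, randomized strategies, competitive ratio, minimum cycle basis

## 1. Introduction

In the online k-Canadian Traveler Problem (k-CTP), an agent must cross a road network in which up to k roads are blocked. She sees a blockage only when she gets there. Shiri and Salman [1] observed that the roads at risk are often known beforehand, and they introduced a variant in which the k uncertain edges have known locations. For deterministic strategies this knowledge is worth little in the worst case, since the lower bound only drops from 2k + 1 to 2k − 1.

Both lower bounds come from parallel roads, of which the agent tries the open one last. A random order avoids half of the failed trials on average. The natural question is whether the same saving is possible in every network. Two difficulties arise. The agent does not know the scale of the optimal cost. Moreover, routes overlap, so a dead end that can be entered in many ways tends to be found before an open route that can be entered in only one way.

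We show that when the possible blockages have known locations, the full saving is achieved on every graph.

### 1.1 The online k-CTP with uncertain edges

Let G = (V, E) be a connected undirected graph with a source O and a destination D. Every edge e has a known *nominal cost* w(e) ≥ 0. A known set U of k edges is *uncertain*, and the other edges are *deterministic*. A deterministic edge has cost c(e) = w(e). An uncertain edge has cost

c(e) = w(e) + y(e),

where the *delay* y(e) ∈ [0, ∞] is revealed when the agent visits an end-node of e. An edge with infinite delay is *blocked*. The agent starts at O and wants to reach D at minimum total cost.

We call an instance *two-state* if every delay is 0 or ∞. This is the usual blockage model of the CTP, with the possible blockages confined to U. The model of [1] is the case of arbitrary delays with w = 0 on U.

### 1.2 Competitive analysis

We use competitive analysis [2]. Let OPT be the cost of a shortest O–D path under c. A randomized strategy is *α-competitive* on a class of instances if its expected cost is at most α·OPT on each of them. The adversary is oblivious: it knows the strategy, but it fixes the delays before the random choices are made.

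### 1.3 Previous studies

We first review the work on the k-CTP, and then the work from which our tools come.

#### 1.3.1 The k-CTP and variants

The CTP is due to Papadimitriou and Yannakakis [3], and the bound k on the number of blockages to Bar-Noy and Schieber [4]. For unknown locations, Westphal [5] showed that the optimal deterministic ratio is 2k + 1 and that no randomized strategy has a ratio below k + 1. Bender and Westphal [6] and Shiri and Salman [7] attained k + 1 on graphs made of disjoint O–D paths. As noted in [8], this upper bound was known only for such graphs. For general graphs, Demaine et al. [9] gave a randomized strategy with ratio (1 + √2/2)k + O(1) that runs in pseudo-polynomial time. Sublinear deterministic ratios are known for unit-weighted outerplanar graphs [10] and unit-weighted solid grids [11].

For known locations, Shiri and Salman [1] studied deterministic strategies with one or several agents. Their single-agent bound is min{d₁/p₁, 2k − 1}. Here d₁ is the cost of the cheapest path that avoids U, and p₁ is the smallest nominal cost of an O–D path. To our knowledge, the best published randomized guarantee for two-state instances on general graphs is the one inherited from [9], about 1.707k.

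#### 1.3.2 Maze search and cycle bases

Tarry [12] gave a local rule for traversing every edge of an unknown maze once in each direction. Gal and Anderson [13] randomized this rule and proved that it finds the exit at an expected cost of at most the total length of the maze. We use their result as Lemma 1.3.

A random search radius is a standard device in online search, see for example [14]. For a target at an unknown leaf of a known star, the worst-case randomized search ratio was found by Angelopoulos, Dürr and Lidbetter [15]. Their setting corresponds to disjoint paths in our problem.

We also use the fact that a minimum-weight cycle basis of an undirected graph with nonnegative weights can be computed in polynomial time [16, 17].

### 1.4 Our contributions

Let κ be the number of components of (V, E ∖ U), and call r = k + 2 − κ the *rank* of the instance. Thus r ≤ k + 1.

1. We give a polynomial-time randomized strategy that is r-competitive on all two-state instances, and we show that this is optimal for every r. In terms of k alone, the optimal ratio for two-state instances lies between k and k + 1.

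2. For any number of blockages at unknown locations, the strategy is (|E| − |V| + 2)-competitive. This is optimal for every value of that parameter, and it contains the known upper bound for disjoint paths.

3. For arbitrary delays, the expected cost of the same strategy is at most (k + 1)·OPT + Σ min{2y(e), OPT}, where the sum runs over the uncertain edges that are not blocked. We do not determine the optimal ratio for arbitrary delays.

Section 2 gives the assumptions and notation. Section 3 presents the lower bound and the strategy, and proves that they match on two-state instances. Section 4 treats arbitrary delays, and Section 5 concludes.

## 2. Preliminaries

We make the following assumptions.

1. The graph is finite and has no loops. Parallel edges are allowed, and O ≠ D.
2. Some O–D path has finite cost. Unlike [1], we do not require a path that avoids U. If there is none, we put d₁ = ∞.
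3. Costs do not change over time, and an edge is paid for each time it is traversed.

We write R = OPT and z⁺ = max{z, 0}. For an edge set F, the totals of w and c over F are w(F) and c(F).

Let G⁺ be G with an auxiliary edge a between O and D, where w(a) = 0. This edge is neither deterministic nor uncertain, and the agent can never use it. An edge set of G⁺ is *even* if every node has even degree in it. The even sets form a vector space over GF(2), in which addition is symmetric difference. Every even set is a disjoint union of cycles. A *minimum cycle basis* is a basis of this space that consists of cycles and has the smallest total nominal cost.

The *signature* of an even set Z is

σ(Z) = Z ∩ (U ∪ {a}).

The map σ is linear. Let 𝒮 be its image. The even sets of G⁺ form a space of dimension |E| − |V| + 2. The kernel of σ consists of the even sets of deterministic edges, so it has dimension |E| − k − |V| + κ. Therefore

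dim 𝒮 = k + 2 − κ = r.  (1)

Our strategy deletes blocked edges, which may disconnect the graph. For the resulting instances, the rank is defined as dim 𝒮.

## 3. The k-CTP with two-state uncertain edges

We begin with the lower bound. It is the usual argument on parallel paths, as in [5] and [1].

**Theorem 1.1** For every k ≥ 1 and d ∈ [1, ∞], there is a graph with k uncertain edges and d₁/p₁ = d on which no randomized strategy has a competitive ratio below min{d, k}, even for two-state instances. For d = ∞, this graph has r = |E| − |V| + 2 = k.

**Proof.** Take nodes v₁, …, v_k. Join each of them to O by a deterministic edge of cost 1, and to D by an uncertain edge of nominal cost 0. If d < ∞, add a deterministic edge OD of cost d. Leave one uniformly random uncertain edge open and block the others. Then R = 1.

Consider a deterministic strategy. As long as it finds only blockages, it visits the nodes v_i in a fixed order, passing through O between them. After some number j of these visits it takes the edge OD. Put j = k if it never does so.

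If the open edge is at the i-th of these j nodes, the cost is at least 2i − 1. Otherwise the cost is at least 2j + d. For finite d, the expected cost is therefore at least

j²/k + (1 − j/k)(2j + d) = 2j − j²/k + d(1 − j/k).

This expression is concave in j. It equals d at j = 0 and k at j = k, so it is at least min{d, k}. If d = ∞, then j = k and the expected cost is at least k.

A randomized strategy is a distribution over deterministic ones. Hence its expected cost is at least min{d, k} on one of the k instances. Finally, for d = ∞ we have κ = 2, |E| = 2k and |V| = k + 2. ∎

Our strategy first replaces the graph by a sparse subgraph, which we call the *backbone*. The backbone depends only on G, U and w.

**Lemma 1.2** One can compute in polynomial time numbers x₁ ≤ … ≤ x_r and even sets Z₁, …, Z_r with the following properties. Write H₀ = ∅, H_i = Z₁ ∪ … ∪ Z_i and A_i = H_i ∖ H_{i−1}.

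- (i) w(A_i) ≤ x_i for every i.
- (ii) H_r contains no cycle of deterministic edges.
- (iii) For every O–D path P in G, the signature σ(P ∪ {a}) is a sum of signatures σ(Z_i) with x_i ≤ w(P).

**Proof.** Compute a minimum cycle basis of G⁺ and scan it in order of nondecreasing nominal cost. Keep a cycle if its signature is not in the span of the signatures kept before it. The signatures of all basis cycles span 𝒮, so exactly r cycles Q₁, …, Q_r are kept. Put x_i = w(Q_i).

We construct Z₁, …, Z_r in order. Suppose that H_{i−1} has no deterministic cycle. Start with Z = Q_i. While H_{i−1} ∪ Z contains a cycle Γ of deterministic edges, replace Z by Z + Γ.

Each replacement keeps Z even and preserves its signature. The cycle Γ has at least one edge outside H_{i−1}. All such edges lie in Z and are removed, while every edge that is added lies in H_{i−1}. Hence Z ∖ H_{i−1} strictly shrinks, and the process stops after at most |E| replacements. Let Z_i be the final set. Then σ(Z_i) = σ(Q_i) and A_i ⊆ Q_i, and H_i has no deterministic cycle. This proves (i) and (ii).

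For (iii), write the cycle P ∪ {a} as a sum of basis cycles. None of these has nominal cost above w(P), because exchanging it for P ∪ {a} would give a cheaper basis. The signature of each of them is a sum of signatures of kept cycles that come no later in the scan. ∎

For ρ ≥ 0, let H(ρ) be the union of the sets Z_i with x_i ≤ ρ, with the edge a removed.

The agent explores the backbone by the *random Tarry walk*. In a connected graph K containing O, view each edge as two opposite arcs. When the walk first enters a node v ≠ O, the reverse of the entering arc is *reserved*. At each step the walk takes a uniformly random outgoing arc that is neither used nor reserved. If there is none, it takes the reserved arc. It stops when all arcs leaving its current node have been used. To follow this rule, the agent only needs to see the edges of K at her current node.

**Lemma 1.3 (Tarry [12]; Gal and Anderson [13])** The random Tarry walk from O uses every arc of K exactly once and ends at O. For every node v of K, the expected cost up to the first visit to v is at most c(K).

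**Proof.** We include the short argument. On arrival at a node other than O, the arrivals there outnumber the departures, so an unused outgoing arc exists. The walk therefore stops at O, after using all arcs at O.

Suppose that v was first entered from u and that all arcs at u are used. Then the reserved arc of v is used. Hence all arcs leaving v are used, and so are all arcs entering v. By induction in the order of first visits, all arcs at visited nodes are used. Since K is connected, these are all the arcs.

The possible walks are exactly the closed walks from O that use each arc once and in which the last departure from each v ≠ O reverses the first arrival at v. Each of them has probability

1 / ( deg(O)! · ∏_{v≠O} (deg(v) − 1)! ).

This set of walks is closed under reversal, so a walk and its reverse are equally likely. Their costs up to the first visit to v add up to at most 2c(K). ∎

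### 3.1 Cycle-basis strategy

The strategy works in phases. Each phase starts at O with the current graph G, the current set U and the current nominal costs w.

- **Step 1.** Compute the backbone of Lemma 1.2 and the smallest nominal cost p of an O–D path.

- **Step 2.** Draw ξ uniformly from (0, 1], independently of the past, and put ρ = p/ξ. Call an edge of H(ρ) *usable* if it is deterministic or its delay is at most ρ.

- **Step 3.** Perform the random Tarry walk on the usable edges. Stop as soon as D is reached.

- **Step 4.** If the walk ends at O without reaching D, the phase has *failed*. Let X be the set of uncertain edges of H(ρ) with an end-node visited in this phase. Delete the blocked edges of X. Declare the other edges of X deterministic, at their observed costs. Go to Step 1.

Step 3 can be carried out online, because the delays of the edges at a node are revealed on arrival. On a two-state instance, the usable edges are simply the edges of H(ρ) that are not blocked. Step 4 does not change R, and p ≤ R holds in every phase.

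For a given ρ, let C be the set of nodes reachable from O by usable edges. Let K be the set of usable edges with their ends in C. The phase succeeds exactly when D ∈ C. By Lemma 1.3, a successful phase has expected cost at most c(K), and a failed phase costs 2c(K). By Lemma 1.2(i),

w(K) ≤ Σ_{i: x_i ≤ ρ} x_i.  (2)

**Theorem 1.4** On every two-state instance of rank r, the expected cost of the cycle-basis strategy is at most r·OPT. The strategy has at most k + 1 phases, and each takes polynomial time.

The proof needs three lemmas. They hold for arbitrary delays, and we use them again in Section 4. The first says that the backbone contains a usable route once ρ reaches the optimal cost.

**Lemma 1.5** If ρ ≥ R, the phase succeeds. If the phase fails, then X ≠ ∅.

**Proof.** Let P be an O–D path with w(P) ≤ ρ. By Lemma 1.2(iii), some sum Z of sets Z_i with x_i ≤ ρ has the same signature as P ∪ {a}. The even set Z contains a, so it contains a cycle through a. Removing a from this cycle gives an O–D path in H(ρ) whose uncertain edges all lie on P.

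If ρ ≥ R, take P to be an offline optimal path. Its nominal cost and each of its delays are at most R. The path obtained in H(ρ) is therefore usable.

For the second claim, take P with w(P) = p ≤ ρ. Then H(ρ) contains an O–D path. If D ∉ C, this path leaves C by an edge that is not usable, and that edge belongs to X. ∎

The second lemma is the main step. A failed phase may pay for many of the sets A_i, but each of them lowers the rank by one when the instance is two-state.

**Lemma 1.6** Suppose that the phase fails, and let I = {i : A_i ∩ K ≠ ∅}.

- (a) We have x_i ≤ ρ for all i ∈ I, and w(K) ≤ Σ_{i∈I} x_i.
- (b) We have |X| ≥ |I|.
- (c) If the instance is two-state, the rank after Step 4 is at most r − |I|.

**Proof.** The sets A_i are disjoint, and those with x_i ≤ ρ cover H(ρ). So (a) follows from Lemma 1.2(i).

Let N be the set of edges of H(ρ) that have an end in C and are not usable. A failed walk visits all of C, so X is the disjoint union of N and K ∩ U.

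Let T be the span of the sets Z_i with i ∈ I. Consider a nonempty sum of these sets, and let i be its largest index. The sum contains A_i, since A_i lies in Z_i and is disjoint from all earlier sets. Hence the sum meets K. It follows that dim T = |I| and that the map Z ↦ Z ∩ K is injective on T.

Put

T₀ = {Z ∈ T : Z ∩ N = ∅},  T₁ = {Z ∩ K : Z ∈ T₀},  t = dim T₀ = dim T₁.

The map Z ↦ Z ∩ N has rank |I| − t on T.

We claim that every member of T₁ is even. Let Z ∈ T₀ and v ∈ C ∖ {O}. Since D ∉ C, the edge a is not incident to v. So every edge of Z at v lies in K ∪ N, and therefore in K. Thus v has even degree in Z ∩ K. Nodes outside C have degree zero in Z ∩ K. No edge set has exactly one node of odd degree, so the degree of O is even too. This proves the claim.

A member of T₁ with empty signature is an even set of deterministic edges of H_r. It is empty by Lemma 1.2(ii). Hence σ(T₁) is a t-dimensional subspace of 𝒮, and its members are subsets of K ∩ U.

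It follows that t ≤ |K ∩ U| and |I| − t ≤ |N|. Adding these inequalities gives (b).

For (c), let 𝒮₀ be the space of signatures that are disjoint from N. Since N ⊆ U, restriction to N has rank at least |I| − t on 𝒮. Therefore

dim 𝒮₀ ≤ r − |I| + t.

On a two-state instance, Step 4 deletes exactly the edges of N and makes the edges of K ∩ U deterministic. The new signature space is thus the image of 𝒮₀ under the map that discards the edges of K ∩ U. The kernel of this map contains σ(T₁). So the image has dimension at most (r − |I| + t) − t = r − |I|. ∎

The third lemma averages over ρ. For x ≥ 0, define

- g_x(ρ) = 0 if ρ < x;
- g_x(ρ) = (2x − R)⁺ if x ≤ ρ < R;
- g_x(ρ) = x if ρ ≥ max{x, R}.

**Lemma 1.7** If p > 0, then Pr[ρ ≥ R] = p/R and E[g_x(ρ)] ≤ (p/R)·min{2x, R}.

**Proof.** For z > 0 we have Pr[ρ ≥ z] = min{1, p/z}. This gives the first claim. For the second, we consider three cases.

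- *Case 1.* x ≤ R/2. The expectation is xp/R.
- *Case 2.* R/2 < x < R. The expectation is at most

  (2x − R)(p/x − p/R) + xp/R = p(3 − x/R − R/x) ≤ p.

- *Case 3.* x ≥ R. The expectation is x·(p/x) = p. ∎

**Proof of Theorem 1.4.** By Lemma 1.5, every failed phase reduces the number of uncertain edges. So there are at most k + 1 phases, and Lemmas 1.2 and 1.3 show that each takes polynomial time.

We prove the cost bound by induction on k. The induction hypothesis is used only after a failed phase, which cannot occur when k = 0. Let f(ρ) be the expected total cost, given the value of ρ in the first phase. We distinguish three scenarios.

- **Scenario 1.** ρ ≥ R. The phase succeeds by Lemma 1.5. Since c(K) = w(K), inequality (2) gives f(ρ) ≤ Σ_{i: x_i ≤ ρ} x_i.

- **Scenario 2.** ρ < R and the phase succeeds. The same bound holds. It has at most r terms, each smaller than R, so f(ρ) ≤ rR.

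- **Scenario 3.** ρ < R and the phase fails. By Lemma 1.6 and the induction hypothesis,

  f(ρ) ≤ 2 Σ_{i∈I} x_i + (r − |I|)R ≤ rR + Σ_{i: x_i ≤ ρ} (2x_i − R)⁺.

In all three scenarios,

f(ρ) ≤ rR·1[ρ < R] + Σ_{i=1}^{r} g_{x_i}(ρ).  (3)

If p = 0, then ρ = 0 and every g_{x_i}(ρ) is zero, so (3) gives the result. If p > 0, Lemma 1.7 gives

E[f(ρ)] ≤ rR(1 − p/R) + rp = rR. ∎

**Corollary 1.8** For two-state instances, the following hold.

- (a) Over the instances of rank r, the optimal randomized competitive ratio is exactly r.
- (b) Over the instances with k uncertain edges that separate O from D, it is exactly k.
- (c) Over the instances with k ≥ 1 uncertain edges and a given value of d₁/p₁, it lies between min{d₁/p₁, k} and min{d₁/p₁, k + 1}.

**Proof.** The lower bounds are Theorem 1.1. The upper bounds follow from Theorem 1.4 and (1). In (b) we have κ ≥ 2. In (c) the agent takes the cheapest deterministic path whenever d₁/p₁ ≤ k + 1. ∎

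For comparison, the optimal deterministic ratio in (a) is 2r − 1. The graph of Theorem 1.1 forces this ratio when the open edge is the last one tried. For the upper bound, the agent repeatedly tries a path P of smallest nominal cost and returns to O when it is blocked, as in [5]. The blocked edge lies in σ(P ∪ {a}), so deleting it lowers the rank. The rank stays at least 1, so at most r − 1 trials fail, each at a cost of at most 2R.

Theorem 1.4 also applies when nothing is known about the locations.

**Corollary 1.9** On every connected graph, the CTP with any number of blockages at unknown locations has a polynomial-time randomized strategy with competitive ratio |E| − |V| + 2. For every value of this parameter, there is a graph on which no randomized strategy does better.

**Proof.** Take U = E, so that κ = |V|, and apply Theorem 1.4. For the lower bound, use Theorem 1.1 with d = ∞. ∎

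For a connected plane graph, this ratio is the number of faces. For the classical k-CTP, the corollary gives the ratio k + 1 on every connected graph with at most |V| + k − 1 edges. If a graph consists of node-disjoint O–D paths, only its k + 1 cheapest paths matter, and we recover the ratio k + 1 of [6, 7].

As an illustrative example, take four nodes O, u, v and D. The deterministic edges Ou, uv and Ov have costs 2, 3 and 4. The edges uD and vD are uncertain, with nominal cost 0. Here r = 2 and p = 2.

The minimum cycle basis of G⁺ consists of the triangles OuD, uvD and OvD, with costs 2, 3 and 4. The third signature is the sum of the first two, so the edge Ov is left out of the backbone. With probability 1/3 we have ρ < 3, and H(ρ) is the path O–u–D. With probability 2/3, it also contains uv and vD.

- Suppose that only uD is blocked, so R = 4. If ρ < 3, the agent pays 4 for a failed phase and then takes O–v–D. Otherwise she takes O–u–v–D. Her expected cost is (1/3)·8 + (2/3)·5 = 6.
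- Suppose that only vD is blocked, so R = 2. She makes the round trip from u to v with probability (2/3)(1/2) = 1/3. Her expected cost is 2 + 6/3 = 4, which equals rR.

## 4. The k-CTP with arbitrary uncertain costs

We now allow arbitrary delays, which covers the single-agent model of [1]. The strategy is unchanged, and it needs no information about the delays in advance.

**Theorem 1.10** Let Y be the set of uncertain edges that are not blocked. On every instance, the expected cost of the cycle-basis strategy is at most

Φ = (k + 1)·OPT + Σ_{e∈Y} min{2y(e), OPT}.

**Proof.** We again use induction on k, and we define f(ρ) as before. Put m(e) = min{2y(e), R}. We have

c(K) = w(K) + Σ_{e∈K∩U} y(e),

and y(e) ≤ ρ for every e ∈ K ∩ U.

- **Scenario 1.** ρ ≥ R. The phase succeeds, and by (2),

  f(ρ) ≤ Σ_{i: x_i ≤ ρ} x_i + Σ_{e∈Y: y(e) ≤ ρ} y(e).

- **Scenario 2.** ρ < R and the phase succeeds. The same bound holds. The first sum has at most r ≤ k + 1 terms, each smaller than R. Each term y(e) of the second sum is at most m(e). Hence f(ρ) ≤ Φ.

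- **Scenario 3.** ρ < R and the phase fails. By Lemma 1.6(a), the phase costs at most 2Σ_{i∈I} x_i + 2Σ_{e∈K∩U} y(e). By Lemma 1.6(b), the value of Φ for the new instance is at most Φ − |I|R − Σ_{e∈K∩U} m(e). Since 2y(e) − m(e) = (2y(e) − R)⁺, the induction hypothesis gives

  f(ρ) ≤ Φ + Σ_{i: x_i ≤ ρ} (2x_i − R)⁺ + Σ_{e∈Y: y(e) ≤ ρ} (2y(e) − R)⁺.

In all three scenarios,

f(ρ) ≤ Φ·1[ρ < R] + Σ_{i=1}^{r} g_{x_i}(ρ) + Σ_{e∈Y} g_{y(e)}(ρ).

If p = 0, then ρ = 0 and both sums vanish. If p > 0, Lemma 1.7 gives

E[f(ρ)] ≤ Φ(1 − p/R) + (p/R)( rR + Σ_{e∈Y} m(e) ) ≤ Φ. ∎

The ratio in Theorem 1.10 never exceeds 2k + 1. If every finite delay is at most ε·OPT, the ratio is at most (1 + 2ε)k + 1. If only q edges have a positive finite delay, it is at most k + q + 1. By Theorem 1.1, the strategy is therefore asymptotically optimal when ε = o(1) or q = o(k).

A known level of congestion can be handled in the same way as a blockage.

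**Corollary 1.11** Suppose that the cost of each of the k uncertain edges takes one of two known values, which may depend on the edge. Then there is a polynomial-time randomized strategy with competitive ratio k + 1.

**Proof.** Let w(e) be the lower value for e and M(e) the higher one. If M(e) is finite, add a deterministic edge of cost M(e) parallel to e. Regard e as blocked when c(e) = M(e). This gives a two-state instance with the same k and the same optimum, to which Theorem 1.4 applies. The agent simulates a traversal of an added edge by traversing e, at no greater cost. ∎

## 5. Conclusions

When the possible blockages have known locations, the optimal randomized competitive ratio for instances of rank r is exactly r, against 2r − 1 for deterministic strategies. Thus no network is harder than r parallel roads of equal length, however its routes overlap. The proof rests on two properties of the backbone. Its cheap part preserves an open route, and a failed exploration lowers the rank by at least the number of backbone pieces that it pays for.

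Several questions remain open. For arbitrary finite delays, we do not know whether the additional sum in Theorem 1.10 can be avoided by another strategy. For two-state instances with a deterministic O–D path, our bounds in terms of k alone differ by one. It would also be interesting to extend the method to several agents, and to uncertain nodes in place of uncertain edges.
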